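# Dimension-Free Smoothed Complexity of the Inexact Symmetric Gauss-Seidel Based ADMM for High-Dimensional Convex Quadratic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex quadratic semidefinite programs with an $n\times n$ matrix variable and between $N$ and $LN$ linear equality and inequality constraints, where $N=n(n+1)/2$. Take an arbitrary normalized instance, add a random operator of norm at most $\rho$ to its constraint map, and add Gaussian noise to its cost and right-hand side. We prove the following outside an event of probability $e^{-cn^2}$. If the primal-dual solution is at most $R$ times as large as the noise, and the primal solution has rank at most $(1-\eta)n$, then the KKT system satisfies an error bound whose modulus does not depend on $n$. Consequently, the inexact symmetric Gauss-Seidel based ADMM of Chen, Sun and Toh, started at the origin, reaches relative accuracy $\epsilon$ with $O(\log(1/\epsilon))$ eigenvalue decompositions and operator evaluations, uniformly in the dimension. No nondegeneracy or strict complementarity is required of the original instance. The random operator can be chosen to need only $O(n^2)$ storage and $O(n^3)$ operations per evaluation. The main step shows that the inequality constraints force the solution a fixed proportion away from both of Pataki's bounds.

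## 1 Introduction

This paper concerns the work that a first-order method needs to solve the convex quadratic semidefinite program (QSDP)

$$
\min\Big\{\tfrac12\langle X,QX\rangle+\langle C,X\rangle \;\Big|\; (AX)_j=b_j\ (j\in E),\ \ (AX)_j\ge b_j\ (j\notin E),\ \ X\succeq0\Big\}. \tag{1.1}
$$

Here $X$ lies in the space $\mathbb S$ of symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. The operator $Q$ is self-adjoint and positive semidefinite, possibly zero, $A:\mathbb S\to\mathbb R^m$ is linear, and $E\subseteq\{1,\dots,m\}$. We consider the regime

$$N\le m\le LN \tag{1.2}$$

for a fixed $L$. Entrywise bounds on $X$ are counted among the constraints, so doubly nonnegative programs with $O(n^2)$ further constraints are included.

For such problems, factorizing $AA^*$ is usually out of reach. Chen, Sun and Toh [6] designed an inexact symmetric Gauss-Seidel (sGS) based ADMM, the sGS-imsPADMM, in which the large linear systems are solved approximately by conjugate gradients (CG). They proved convergence and an $o(1/k)$ bound on the smallest squared KKT residual. They proposed the method for moderate accuracy, as a warm start for the augmented Lagrangian method, and left its use for high accuracy to future work. This raises two questions. How long does the slow initial phase last, and does it grow with the dimension?

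Linear convergence of ADMM is known under calmness of the KKT solution map [10] and, locally, under strict complementarity [7, 12]. Such conditions hold generically [1]. However, the resulting rates and neighborhoods depend on the instance, and these results do not control them as $n$ grows.

Probabilistic analysis offers a way to control them. Xiong [17] proved iteration bounds for restarted PDHG on random linear programs. Anagnostides and Sandholm [3] treated matrix games in the smoothed model of Spielman and Teng [16]. Both bounds are polynomial in the dimension. Dimension-independent conditioning is known for statistical recovery problems with well-behaved measurement maps [8], and splitting methods have long been seen to perform well on random SDPs [13]. The rank and the polynomial-time solvability of random SDPs are studied in [2, 18, 19]. We know of no published dimension-free linear rate for perturbations of an *arbitrary* constraint map.

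The main contribution of this paper is such a rate. After perturbation, and with overwhelming probability, two properties of the solution suffice: it is not too large relative to the noise, and its rank is at most $(1-\eta)n$. The sGS-imsPADMM then converges linearly from the origin, with a bounded number of CG steps per iteration and with constants independent of $n$ and $m$ (Theorems 5.1 and 6.1). So the initial phase has bounded length, and the method by itself reaches high accuracy. Both properties follow from quantitative forms of Slater's condition and of the non-redundancy of $X\succeq0$ (Proposition 5.1). The rank condition cannot be dropped (Remark 5.1).

The reason is particular to the semidefinite cone. At a nondegenerate vertex of a linear program the active constraints form a square matrix, and random perturbation does not in general give a square matrix a bounded condition number. It does so for a matrix whose aspect ratio stays away from one. For a linear SDP with a nondegenerate solution of rank $r$ and $a$ active constraints, the two relevant aspect ratios are given by Pataki's inequalities [1, 14]

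$$\tfrac12r(r+1)\le a\le N-\tfrac12(n-r)(n-r+1).$$

For an arbitrary constraint map, either inequality might be nearly tight. We exclude this by a switching argument. Near either bound, activating or releasing one more inequality constraint at least doubles the probability, and this can be repeated order $n^2$ times.

Several tools are borrowed. Computing the law of a solution by a change of variables is familiar from the Kac–Rice method and integral geometry. The net argument in Lemma 3.1 is standard in random matrix theory. Injectivity on a slightly enlarged active set was used for the Lasso by Bayati and Montanari [4]. Our fast perturbation uses the tensor construction of Indyk and Szarek [11].

Sec. 2 collects facts about the KKT system. Sec. 3 introduces the smoothed model. Sec. 4 proves the strict Pataki inequalities, and Sec. 5 derives the error bound. Sec. 6 gives the complexity of the algorithm, and Sec. 7 concludes.

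## 2 Preliminaries

Put $d=N+m$ and identify $\mathbb S\times\mathbb R^m$ with $\mathbb R^d$. On $\mathbb S$, the symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ denote the Frobenius, spectral and nuclear norms. Linear maps carry the operator norm. We write $P_U$ for the orthogonal projector onto a subspace $U$, and $A_I$ for the rows of $A$ indexed by $I$. Throughout, $\|Q\|\le1$ and $\|A\|\le2$.

Let $\mathcal Y=\{y\in\mathbb R^m\mid y_j\ge0,\ j\notin E\}$ and $\mathcal K=\mathbb S_+\times\mathcal Y$, and let $\Pi$ be the projection onto $\mathcal K$. Define $M(X,y)=(QX-A^*y,\,AX)$. Write $(C,-b)=q_0-\xi$, where $q_0=(C_0,-b_0)$ and $\xi$ will be the noise. The KKT system of (1.1), in the variables $w=(X,y)$ and $v=(S,s)$, is

$$v=Mw+q_0-\xi,\qquad w\in\mathcal K,\quad v\in\mathcal K^*,\quad\langle w,v\rangle=0 .$$

By Moreau's decomposition, the last three conditions say that $w=\Pi(z)$ and $v=\Pi(z)-z$ for $z=w-v$. We always associate $(w,v)$ with $z=(Z,\zeta)$ in this way. The KKT system becomes $F(z)=\xi$, where

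$$F(z)=M\Pi(z)+z-\Pi(z)+q_0$$

is the normal map [15]. It is Lipschitz with constant $4$.

Call $z$ *smooth* if $Z$ is nonsingular and $\zeta_j\ne0$ for all $j\notin E$. Almost every $z$ is smooth, and $F$ is continuously differentiable near such a point. Its active set is $I(z)=E\cup\{j\mid\zeta_j>0\}$.

Work in an eigenbasis of $Z$, with $\lambda_1,\dots,\lambda_r>0>\lambda_{r+1},\dots,\lambda_n$. Let $\mathcal F$ be the space of matrices supported on the leading $r\times r$ block. Let $\mathcal T\supseteq\mathcal F$ be the space of matrices whose trailing $(n-r)\times(n-r)$ block vanishes. Define $H:\mathcal T\to\mathcal T$ to vanish on $\mathcal F$ and to multiply the entries $(i,j)$ and $(j,i)$, for $i\le r<j$, by $|\lambda_j|/\lambda_i$. For any index set $I$, put

$$\Theta=H+P_{\mathcal T}Q|_{\mathcal T},\qquad B_I=A_I|_{\mathcal T},\qquad D_Z(I)=\det\begin{pmatrix}\Theta&-B_I^*\\ B_I&0\end{pmatrix}.$$

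**Lemma 2.1.** Let $z$ be smooth.

(a) $\det F'(z)=D_Z(I(z))/\det(\mathrm{Id}+H)$.

(b) $D_Z(I)\ge0$, with strict inequality if and only if $B_I$ is onto and $\Theta$ is positive definite on $\ker B_I$.

(c) Suppose that $D_Z(I)>0$. Let $\Theta_I$ be the compression of $\Theta$ to $\ker B_I$, and define the symmetric matrix $\Psi_I$ by $\langle u,\Psi_Iu\rangle=\min\{\langle x,\Theta x\rangle\mid B_Ix=u\}$. Then

$$\sum_{j\in I}D_Z(I\setminus\{j\})=D_Z(I)\operatorname{tr}\Psi_I,\qquad \sum_{j\notin I}D_Z(I\cup\{j\})\le4D_Z(I)\operatorname{tr}\Theta_I^{-1}. \tag{2.1}$$

*Proof.* By the divided-difference formula for spectral functions, $\Pi'(z)$ equals $(\mathrm{Id}+H)^{-1}$ on $\mathcal T$, the identity on $\mathbb R^{I(z)}$, and zero on their orthogonal complement. Hence $F'(z)$ acts as the identity on that complement, and (a) follows by block triangularity.

Let $J$ be the matrix defining $D_Z(I)$. Its symmetric part is positive semidefinite, so $\det J\ge0$. A vector $(x,y)$ lies in $\ker J$ exactly when $\Theta x=0$, $B_Ix=0$ and $B_I^*y=0$. This gives (b).

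The diagonal blocks of $J^{-1}$ are $\Theta_I^{-1}P_{\ker B_I}$ and $\Psi_I$. Cramer's rule gives $D_Z(I\setminus\{j\})=D_Z(I)(\Psi_I)_{jj}$. A Schur complement gives $D_Z(I\cup\{j\})=D_Z(I)\langle a_j,\Theta_I^{-1}a_j\rangle$, where $a_j=P_{\ker B_I}A^*e_j$. Sum over $j$ and use $\|A\|\le2$. ∎

## 3 A Smoothed Model with Fast Perturbations

Fix a sequence $\nu_1,\nu_2,\dots\ge1$. A random linear map $G:\mathbb S\to\mathbb R^m$ is a *perturbation of depth $\ell_0$* if $\|G\|\le1$ and

$$\mathbb P\big(\|P_U(Gx-v)\|\le\varepsilon\big)\le\nu_\ell^{\,d}\,\varepsilon^{\dim U-d/\ell} \tag{3.1}$$

for all integers $1\le\ell\le\ell_0$, unit vectors $x$, vectors $v$, subspaces $U$ and $\varepsilon\in(0,1]$, and if the same holds for $G^*$.

**Proposition 3.1.** There is a sequence $(\nu_\ell)$ of absolute constants for which the following hold.

(a) A matrix with independent $\mathcal N(0,1/(9d))$ entries, conditioned on $\|G\|\le1$, is a perturbation of every depth. The conditioning event has probability at least $1-e^{-d/2}$.

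(b) For each fixed $\ell_0$, there is a perturbation of depth $\ell_0$ that is stored in $O(d)$ numbers and can be applied, along with its adjoint, in $O(d^{3/2})$ operations.

*Proof.* Let $V_l$ be the volume of the unit ball of $\mathbb R^l$. Integrating the Gaussian density over a ball of radius $p$ gives

$$V_l\,p^l\le(2\pi)^{l/2}e^{p^2/2}. \tag{3.2}$$

Part (a) follows from the standard Gaussian norm bound and (3.2) with $p=\sqrt d$, because the unconditioned vector $P_UGx$ has density at most $(9d/2\pi)^{\dim U/2}$.

For (b), let $p=\lceil\sqrt d\rceil$, and regard $\mathbb S$ and $\mathbb R^m$ isometrically as coordinate subspaces of $\mathbb R^{p\times p}$. Fix $\ell$, and put $\delta=1/(64\ell)$ and $h=25/\delta^2$. There are matrices $\Gamma_1,\dots,\Gamma_p\in\mathbb R^{h\times p}$ such that

$$\sum_a\|\Gamma_au\|^2\le\|u\|^2,\qquad\sum_a\|\Gamma_au\|\ge(1-\delta)\sqrt p\,\|u\|\qquad(u\in\mathbb R^p). \tag{3.3}$$

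Indeed, for standard Gaussian matrices, the stacked matrix has norm at most $\sqrt p(\sqrt h+2)$ with probability at least $1-e^{-p/2}$. Gordon's inequality [9] gives $\mathbb E\min_{\|u\|=1}\sum_a\|\Gamma_au\|\ge p(\sqrt h-2)$. This minimum is $\sqrt p$-Lipschitz, so it is at least $p(\sqrt h-3)$ with probability at least $1-e^{-p/2}$. Rescaling gives (3.3). We fix one such family.

For a unit vector $x\in\mathbb R^{p\times p}$, let $x^{ab}=\Gamma_ax\Gamma_b^T$. By Minkowski's inequality, (3.3) extends from vectors to matrices. Applying it twice gives $\sum\|x^{ab}\|^2\le1$ and $\sum\|x^{ab}\|\ge(1-\delta)^2p$. Therefore $\sum(\|x^{ab}\|-1/p)^2\le4\delta$. So all but $16\delta p^2\le d/\ell$ pairs satisfy $\|x^{ab}\|\ge1/(2p)$. Call these pairs good.

Define $G_\ell:\mathbb S\to\mathbb R^m$ by $(G_\ell x)_{ab}=\langle g^{ab},x^{ab}\rangle$, where the $g^{ab}$ are independent and uniform on $[-1/h,1/h]^{h\times h}$. Then $\|G_\ell\|\le1$. The good coordinates of $G_\ell x$ are independent, with densities at most $h^2p$. Construct $G_\ell':\mathbb R^m\to\mathbb S$ in the same way, take all these maps independent, and set

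$$G=\sum_{\ell\le\ell_0}2^{-\ell-1}\big(G_\ell+(G_\ell')^*\big).$$

The norm, storage and operation counts are immediate.

To check (3.1), condition on everything except the $g^{ab}$ belonging to the $k$ good coordinates of $G_\ell x$. The vectors in $U$ supported on these coordinates form a subspace $U'$ of dimension $l\ge\dim U-d/\ell$. The event in (3.1) confines $P_{U'}G_\ell x$ to a ball of radius $2^{\ell+1}\varepsilon$, while $\|G_\ell x\|\le1$. Its probability is thus at most $(h^2p)^kV_lV_{k-l}(2^{\ell+1}\varepsilon)^l$. By (3.2), this is at most $\nu_\ell^d\varepsilon^l$, with $\nu_\ell$ depending only on $\ell$. The argument for $G^*$ is the same. ∎

**The model.** Let $Q$ and $A_0$ be arbitrary deterministic operators as in (1.1), of norm at most one. Assume (1.2), let $\rho\in(0,1]$, and put

$$A=A_0+\rho G,\qquad(C,-b)=q_0-\xi .$$

Here $G$ is a perturbation of depth $\ell_0$, and $\xi$ is an independent standard Gaussian vector in $\mathbb R^d$. The vector $q_0$ is arbitrary, and may even be a measurable function of $G$. Given $R\ge1$ and $\eta\in(0,1)$, we consider the event

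$$\textbf{(H)}\qquad\text{there is a solution } z^* \text{ of } F(z)=\xi \text{ with }\ \|z^*\|\le R\sqrt d\ \text{ and }\ \operatorname{rank}X^*\le(1-\eta)n .$$

Scaling $(C,b)$ scales $z^*$, so unit variance is only a normalization. Since $\|\xi\|\approx\sqrt d$, the number $R$ bounds the ratio of the solution to the noise.

From now on, a *constant* is a positive number that depends only on $L,\rho,R,\eta,(\nu_\ell)$ and the parameters named in the statement at hand. The letters $c$ and $K$ and the notation $O(\cdot)$ refer to such constants. We assume that $n$ and $\ell_0$ exceed suitable constants. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cd}$.

Let $\mathcal E\subseteq\mathbb S$ be a subspace and $\mathcal L:\mathbb S\to\mathbb S$ a linear map, omitted when it is the identity. We call $(\mathcal E,\mathcal L)$ *$(\gamma,c)$-transversal* if the following hold for every $Y\in\mathbb S$ of rank at most $\gamma n/20$:

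- **(T1)** $\|A_Ix\|\ge c\|x\|$ whenever $|I|\ge\dim\mathcal E+\gamma d$, $x\in\mathcal E+\mathcal LY$ and $\|Y\|\le\|x\|$;
- **(T2)** $\|P_{\mathcal E}A^*y-Y\|\ge c\|y\|$ whenever $|\operatorname{supp}y|\le\dim\mathcal E-\gamma d$.

**Lemma 3.1.** Given $\gamma\in(0,1)$ and $\beta,K_0\ge1$, there is a constant $c$ such that every fixed pair $(\mathcal E,\mathcal L)$ with $\|\mathcal L\|\le K_0$ is $(\gamma,c)$-transversal with probability at least $1-e^{-\beta d}$.

*Proof.* The $n\times n$ matrices of unit norm and rank at most $k$ have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(2n+1)k}$ [5, Lemma 3.1]. Hence the matrices $Y$ above with $\|Y\|\le3$ have an $\varepsilon$-net of size at most $K^d\varepsilon^{-\gamma d/4}$. The unit vectors $x$ in (T1) therefore have an $\varepsilon$-net, consisting of unit vectors, of size at most $K^d\varepsilon^{-\dim\mathcal E-\gamma d/4}$.

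If $\|A_Ix\|\le\varepsilon$ for one such $x$, then $\|A_Ix'\|\le3\varepsilon$ at a net point. Let $\varepsilon\le\rho/3$, and use (3.1) with $\ell=\lceil4/\gamma\rceil$ and $U=\mathbb R^I$. A union bound over the net and the at most $2^m$ sets $I$ shows that (T1) fails for $c=\varepsilon$ with probability at most $K^d\varepsilon^{\gamma d/2}$.

In (T2), take $\|y\|=1$. The case $\|Y\|>3$ is trivial. For each support $I$, the remaining pairs $(y,Y)$ have an $\varepsilon$-net of size at most $K^d\varepsilon^{-|I|-\gamma d/4}$. Since $\|P_{\mathcal E}A^*y-Y\|\ge\|P_{\mathcal E}(A^*y-Y)\|$, the same argument applies to $G^*$ with $U=\mathcal E$. Finally, choose $\varepsilon$ small. ∎

We need transversality for subspaces that depend on the solution, and hence on $G$. The next lemma permits this. Let $\varphi$ be the standard Gaussian density, and for fixed $G$ define

$$\mu(\mathcal S)=\int_{\mathcal S}\varphi(F(z))\det F'(z)\,dz .$$

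Call $z$ *regular* if it is smooth and $\det F'(z)>0$.

**Lemma 3.2.** (a) Almost surely, $F(z)=\xi$ has at most one solution $z^*$, and this solution is regular. For every Borel set $\mathcal S$, the conditional probability given $G$ that $z^*$ exists and lies in $\mathcal S$ is $\mu(\mathcal S)$. In particular, $\mu(\mathbb R^d)\le1$. This part does not use (1.2).

(b) Let $\mathcal E(z)$ and $\mathcal L(z)$ be semialgebraic functions of smooth $z$ that do not involve $G$ or $\xi$, with $\|\mathcal L(z)\|\le K_0$. Given $\gamma$ and $K_0$, there is a constant $c$, independent of these functions, such that w.o.p. (H) implies that $(\mathcal E(z^*),\mathcal L(z^*))$ is $(\gamma,c)$-transversal.

(c) Given $\delta\in(0,1)$, there is a constant $t$ such that w.o.p. (H) implies

$$\#\{i:|\lambda_i(Z^*)|\le t\sqrt n\}\le\delta n,\qquad\#\{j:|\zeta_j^*|\le t\}\le\delta d .$$

*Proof.* (a) By the area formula, the Lipschitz map $F$ sends the non-regular points to a null set. A regular solution is isolated, by the inverse function theorem. The KKT solution set of a convex program is convex, so an isolated solution is unique. Thus $F$ is injective on the regular points, and a change of variables gives the formula.

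(b) The density of $\mu$ is at most $4^d(2\pi)^{-d/2}$, whatever $G$ and $q_0$ are. By (3.2), this bound times the volume of the ball of radius $R\sqrt d$ is at most $(7R)^d$. Apply Lemma 3.1 at each fixed $z$, with $\beta=1+\log(7R)$. By Fubini's theorem, the exceptional event has probability at most $(7R)^de^{-\beta d}=e^{-d}$.

(c) Let $[x]_a$ be the projection of $x$ onto $[-a,a]$, and let $t\in(0,1)$. Define a map on $\mathbb R^d$ by applying $\lambda\mapsto\lambda+[\lambda/t]_{\sqrt n}$ to the eigenvalues of $Z$ and $x\mapsto x+[x/t]_1$ to the entries of $\zeta$. This map is injective and Lipschitz, and it moves each point by at most $2\sqrt d$.

Its Jacobian determinant is a product of divided differences, each at least $1$. Where either conclusion fails, at least $\delta^2N$ of these factors exceed $1/t$. The set of such points in the ball of radius $R\sqrt d$ therefore has $\mu$-measure at most $t^{\delta^2N}(7(R+2))^d$. Choose $t$ small. ∎

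## 4 Strict Pataki Inequalities

Write $I=I(z^*)$, $a=|I|$ and $r=\operatorname{rank}X^*$. We may assume $\|\xi\|\le2\sqrt d$, which holds w.o.p. Regularity and Lemma 2.1(b) give $a\le\dim\mathcal T$.

**Lemma 4.1.** There is a constant $c_1\in(0,1)$ such that w.o.p. (H) implies that at least $c_1d$ inequality constraints are active and at least $c_1d$ are inactive.

*Proof.* By (1.2), the number of inactive constraints is at least $N-\dim\mathcal T\ge\eta^2N\ge c_0d$, where $c_0=\eta^2/(1+L)$.

Fix $G$ and a possible active set $I$ with $|I^c|\ge c_0d$. On the region $I(z)=I$, write $z=(z',z'')$, where $z''=\zeta_{I^c}<0$. Then

$$F(z)=\big(F_I(z'),\,u(z')+z''\big),\qquad u(z')=(AX-b_0)_{I^c},\qquad\det F'(z)=\det F_I'(z'),$$

where $F_I$ is the normal map of the problem that keeps only the constraints in $I$.

If $\|z\|\le R\sqrt d$ and $\|F(z)\|\le2\sqrt d$, then $\|u(z')\|\le(R+2)\sqrt d$. So at least $c_0d/2$ entries of $u(z')$ are at most $K:=(R+2)\sqrt{2/c_0}$. Integration over $z''<0$ contributes the factor $\prod_j\Phi(u_j(z'))\le\Phi(K)^{c_0d/2}$, where $\Phi$ is the standard normal distribution function. The remaining integral is at most $1$, by Lemma 3.2(a) applied to $F_I$.

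There are at most $(e/c_1)^{c_1d}$ sets $I\supseteq E$ with fewer than $c_1d$ active inequalities. For a small enough $c_1\le c_0$, their total probability is exponentially small. ∎

The next lemma is the switching argument.

**Lemma 4.2.** There is a constant $\varepsilon_0\le c_1/4$ with the following property. Fix $G$ and $\gamma\in(0,\varepsilon_0]$. Let $\mathcal S$ be a Borel set of regular points with $\|z\|\le R\sqrt d$ and $\|F(z)\|\le2\sqrt d$, each having at least $c_1d$ active and $c_1d$ inactive inequalities. Suppose that one of the following holds.

(i) For all $z\in\mathcal S$ and $I'\supseteq I(z)$ with $|I'\setminus I(z)|\le\gamma d$,
$$\textstyle\sum_{j\in I'}D_Z(I'\setminus\{j\})\le\varepsilon_0d\,D_Z(I').$$

(ii) For all $z\in\mathcal S$ and $I'\subseteq I(z)$ with $|I(z)\setminus I'|\le\gamma d$,
$$\textstyle\sum_{j\notin I'}D_Z(I'\cup\{j\})\le\varepsilon_0d\,D_Z(I').$$

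Then $\mu(\mathcal S)\le2^{-\lfloor\gamma d\rfloor}$.

*Proof.* Put $K_1=4(R^2+25)/c_1$ and $\varepsilon_0=c_1e^{-3K_1}/4$, so that $6K_1\varepsilon_0\le1$.

For $j\notin E$, let $T_j$ change the sign of $\zeta_j$. It preserves Lebesgue measure, $Z$ and $\|z\|$, and it switches constraint $j$ between active and inactive. With $u_j=(-A^*e_j,e_j)$,

$$F(T_jz)-F(z)=-\zeta_ju_j,\qquad\|u_j\|^2\le5,\qquad\sum_j\langle F(z),u_j\rangle^2\le5\|F(z)\|^2 .$$

Assume (i). Call $j$ *usable* at $z$ if it is inactive and $\zeta_j^2+\langle F(z),u_j\rangle^2\le K_1$. For such $j$ we have $\|F(T_jz)\|^2\le\|F(z)\|^2+6K_1$, and hence

$$\varphi(F(z))\le e^{3K_1}\varphi(F(T_jz)). \tag{4.1}$$

Set $\mathcal S_0=\mathcal S$ and $\mathcal S_{i+1}=\{T_jz\mid z\in\mathcal S_i,\ j\text{ usable at }z\}$. For $i\le\gamma d$, each $z\in\mathcal S_i$ satisfies $\|F(z)\|^2\le4d+6K_1i\le5d$, and has at least $3c_1d/4$ inactive inequalities. At most $(R^2+25)d/K_1=c_1d/4$ indices violate the size condition. So at least $c_1d/2$ indices are usable.

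Let $i<\lfloor\gamma d\rfloor$. Sum over the usable indices, apply (4.1) and Lemma 2.1(a), and change variables to $z'=T_jz$. This gives

$$
\frac{c_1d}2\,\mu(\mathcal S_i)\le e^{3K_1}\int_{\mathcal S_{i+1}}\frac{\varphi(F(z'))}{\det(\mathrm{Id}+H)}\sum_{j\in I(z')}D_Z\big(I(z')\setminus\{j\}\big)\,dz'\le e^{3K_1}\varepsilon_0d\,\mu(\mathcal S_{i+1}).
$$

The last step uses (i): each $z'\in\mathcal S_{i+1}$ shares its matrix $Z$ with a point of $\mathcal S$, and its active set is larger by $i+1$ indices. Hence $\mu(\mathcal S_i)\le\mu(\mathcal S_{i+1})/2$. Iterate and use $\mu(\mathbb R^d)\le1$.

Under (ii), exchange the roles of the active and inactive inequalities. ∎

For $t>0$, let $\mathcal N_t\subseteq\mathcal F$ be the span of the eigenvectors of $P_{\mathcal F}Q|_{\mathcal F}$ with eigenvalues at most $t$. When $Q=0$ we have $\mathcal N_t=\mathcal F$, and the next theorem says that both of Pataki's inequalities hold with a margin of order $n^2$.

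**Theorem 4.1.** There are constants $\gamma$ and $t_2$ such that w.o.p. (H) implies

$$\dim\mathcal N_{t_2}+\gamma d\ \le\ a\ \le\ \dim\mathcal T-\gamma d . \tag{4.2}$$

*Proof.* By Lemma 4.1, $rn\ge\dim\mathcal T\ge a\ge c_1d$. Together with (H), this gives $\min\{r,n-r\}\ge\eta'n$ for a constant $\eta'$.

By Lemma 3.2(c) and $\|Z^*\|\le R\sqrt d$, all but $\eta'n/2$ eigenvalues of $Z^*$ have absolute value in $[c\sqrt n,K\sqrt n]$. So there are constants $t_1,\gamma_0\in(0,1)$ such that $H$ has at least $2\gamma_0d$ eigenvalues in $[t_1,1/t_1]$. Let $\mathcal E_0$ and $\mathcal E_1$ be the spectral subspaces of $H$ for $[0,t_1)$ and $[0,1/t_1]$. Then

$$\mathcal F\subseteq\mathcal E_0\subseteq\mathcal E_1\subseteq\mathcal T,\qquad\dim\mathcal E_1-\dim\mathcal E_0\ge2\gamma_0d . \tag{4.3}$$

By Lemma 3.2(b), we may assume that $\mathcal E_0$ and $\mathcal E_1$ are $(\gamma_0/2,c_2)$-transversal. Define

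$$K_2=\frac{1+1/t_1}{c_2^2},\qquad K_3=\frac{1+4/c_2^2}{t_1},\qquad\gamma=\min\Big\{\varepsilon_0,\frac{\gamma_0}2,\frac{\varepsilon_0}{8K_2},\frac{\varepsilon_0}{8K_3}\Big\}.$$

Let $c_3$ be the constant of Lemma 3.2(b) for this $\gamma$ and $K_0=1$, and put $t_2=\varepsilon_0c_3^2/2$. Since $c_3$ does not depend on the subspace, we may also assume that $\mathcal N:=\mathcal N_{t_2}$ is $(\gamma,c_3)$-transversal.

Fix $G$, and consider the regular points that have all the properties listed so far but violate (4.2). By (4.3), each of them falls under one of two cases.

*Case 1: $a\le\dim\mathcal E_1-\gamma_0d$.* The right inequality of (4.2) holds, so $\dim\mathcal N>a-\gamma d$. Let $I'\supseteq I$ with $|I'\setminus I|\le\gamma d$.

By (T2), $B_{I'}$ maps $\mathcal E_1$ onto $\mathbb R^{I'}$ and has a right inverse there of norm at most $1/c_2$. Since $\ker B_{I'}\subseteq\ker B_I$, Lemma 2.1(b) gives $D_Z(I')>0$. On $\mathcal E_1$ we have $\langle x,\Theta x\rangle\le(1+1/t_1)\|x\|^2$, so $\|\Psi_{I'}\|\le K_2$.

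Next, apply (T2) for $\mathcal N$ to a subset of $I$ of size $k=\lfloor a-2\gamma d\rfloor$. It shows that $B_{I'}|_{\mathcal N}$ has at least $k$ singular values that are at least $c_3$. On $\mathcal N$ we have $\langle x,\Theta x\rangle\le t_2\|x\|^2$. Hence the form $\Psi_{I'}$ is at most $t_2/c_3^2$ on a subspace of dimension $k$. As $|I'|-k\le4\gamma d$,

$$\operatorname{tr}\Psi_{I'}\le d\,t_2/c_3^2+4\gamma dK_2\le\varepsilon_0d .$$

By (2.1), condition (i) of Lemma 4.2 holds.

*Case 2: $a\ge\dim\mathcal E_0+\gamma_0d$.* The left inequality of (4.2) holds, so $a>\dim\mathcal T-\gamma d$. Let $I'\subseteq I$ with $|I\setminus I'|\le\gamma d$. Then $B_{I'}$ is onto, and its kernel has dimension at most $2\gamma d$.

Write $x\in\ker B_{I'}$ as $x_0+x_1$, with $x_0\in\mathcal E_0$ and $x_1\perp\mathcal E_0$. By (T1), $c_2\|x_0\|\le\|A_{I'}x_1\|\le2\|x_1\|$. Hence

$$\langle x,\Theta x\rangle\ge t_1\|x_1\|^2\ge\|x\|^2/K_3 .$$

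Thus $D_Z(I')>0$ and $4\operatorname{tr}\Theta_{I'}^{-1}\le8\gamma dK_3\le\varepsilon_0d$. By (2.1), condition (ii) of Lemma 4.2 holds.

The points in each case therefore form a set of $\mu$-measure at most $2^{-\lfloor\gamma d\rfloor}$. Apply Lemma 3.2(a) and average over $G$. ∎

## 5 A Dimension-Free Error Bound

**Theorem 5.1.** There is a constant $\kappa$ such that w.o.p. (H) implies

$$\|z-z^*\|\le\kappa\Big(1+\frac{\|z\|}{\sqrt d}\Big)\|F(z)-\xi\|\qquad\text{for all }z\in\mathbb R^d . \tag{5.1}$$

In particular, $\kappa$ is independent of $n$, $m$, $E$, $Q$, $A_0$ and $q_0$.

*Proof.* Take $\gamma$, $t_2$ and $\mathcal N=\mathcal N_{t_2}$ from Theorem 4.1, and put $\theta=\gamma/40$. Let $P_1$ be the projector onto $\mathcal F\cap\mathcal N^\perp$, and let $Q_1$ be the compression of $Q$ to this space. Define

$$\mathcal L=\mathrm{Id}-Q_1^{-1}P_1Q,\qquad\text{so that}\quad\|\mathcal L\|\le1+1/t_2 .$$

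By Lemma 3.2, we may assume that $(\mathcal N,\mathcal L)$ and $\mathcal T$ are $(\gamma/2,c)$-transversal, and that part (c) of that lemma holds with $\delta=\theta/4$ and some constant $t$. The rest of the proof is deterministic.

Fix $z$, and let $\Delta$ denote differences from the starred quantities. Put

$$\varrho=F(z)-\xi=M\Delta w-\Delta v,\qquad\chi=1+\|z\|/\sqrt d,\qquad e=\|\varrho\|+\sqrt{\chi\|\Delta z\|\|\varrho\|}.$$

Complementarity gives

$$\langle\Delta X,Q\Delta X\rangle+\langle X,S^*\rangle+\langle X^*,S\rangle+\langle y,s^*\rangle+\langle y^*,s\rangle=\langle\Delta w,\varrho\rangle\le\|\Delta z\|\|\varrho\|, \tag{5.2}$$

and every term on the left is nonnegative. In particular, $\|Q\Delta X\|\le e$.

We first decompose the matrix variables. Split $X=X_1+X_2$ spectrally, where $X_1$ carries the largest $\lfloor\theta n/4\rfloor$ eigenvalues. Then $\|X_2\|_2\le2\|X\|/\sqrt{\theta n}=O(\chi\sqrt n)$. Let $\Gamma$ be the spectral projector of $Z^*$ for $(-\infty,-t\sqrt n)$. By (5.2),

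$$\|\Gamma X_2\|^2\le\|X_2\|_2\operatorname{tr}(\Gamma X_2)\le\frac{\|X_2\|_2}{t\sqrt n}\langle X,S^*\rangle=O(e^2).$$

Hence $X'=X_1+(I_n-\Gamma)X_2(I_n-\Gamma)$ satisfies $\|X-X'\|=O(e)$.

Put $Y=P_{\mathcal F^\perp}X'$. The first summand of $X'$ contributes at most $\theta n/2$ to the rank of $Y$. So does the second, because $Z^*$ has at most $\theta n/4$ eigenvalues in $[-t\sqrt n,0)$. The same argument applies to $S$, with $\mathcal T^\perp$ in place of $\mathcal F$. We obtain

$$\Delta X=f+Y+O(e),\qquad P_{\mathcal T}\Delta S=Y'+O(e), \tag{5.3}$$

where $f\in\mathcal F$, $Y\perp\mathcal F$, and $Y$ and $Y'$ have rank at most $\theta n$.

For the vector variables, let $J$ consist of the indices $j$ with $|\zeta_j^*|\le t$ or $|\zeta_j|>\chi\sqrt{2/\theta}$. Then $|J|\le\theta d$. For $j\notin I\cup J$ we have $y_j^*=0$ and $y_j^2=O(\chi y_js_j^*)$. For $j\in I\setminus J$ we have $s_j^*=0$ and $s_j^2=O(\chi s_jy_j^*)$. So (5.2) yields

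$$\|\Delta y_{(I\cup J)^c}\|+\|\Delta s_{I\setminus J}\|=O(e). \tag{5.4}$$

We now bound $\Delta X$. Applying $P_1Q$ to (5.3) gives $P_1f=-Q_1^{-1}P_1QY+O(e)$. Thus $x=P_{\mathcal N}f+\mathcal LY$ satisfies $\|\Delta X-x\|=O(e)$. Also $\|Y\|\le\|x\|$, because $P_{\mathcal F^\perp}x=Y$. The second component of $\varrho$ is $A\Delta X-\Delta s$, so (5.4) gives $\|A_{I\setminus J}x\|=O(e)$. By (4.2), $|I\setminus J|\ge\dim\mathcal N+\gamma d/2$. Therefore (T1) gives $\|\Delta X\|=O(e)$.

To bound $\Delta y$, let $\hat y$ be its restriction to $I\cup J$. The first component of $\varrho$ is $Q\Delta X-A^*\Delta y-\Delta S$, so (5.3) and (5.4) give $\|P_{\mathcal T}A^*\hat y+Y'\|=O(e)$. By (4.2), $|I\cup J|\le\dim\mathcal T-\gamma d/2$. Therefore (T2) and (5.4) give $\|\Delta y\|=O(e)$.

Finally, $\Delta v=M\Delta w-\varrho=O(e)$. We conclude that $\|\Delta z\|\le K\big(\|\varrho\|+\sqrt{\chi\|\Delta z\|\|\varrho\|}\big)$, which implies (5.1). ∎

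We next give conditions that guarantee (H). They concern the problem with data $(Q,A,q_0)$, before $\xi$ is added. They impose no uniqueness, nondegeneracy or strict complementarity on its solutions.

**Proposition 5.1.** Let $\lambda\in(0,1)$, and suppose that $|E|\le(1-\lambda)N$. There are $\Lambda_0,K,\eta>0$, depending only on $L,\rho,\lambda$ and $(\nu_\ell)$, with the following property. For $\Lambda\ge\Lambda_0$, w.o.p. the two conditions below imply (H) with $R=K\Lambda$.

(a) There are $w^\circ$ and $v^\circ=Mw^\circ+q_0$, of norm at most $\Lambda\sqrt d$, such that $X^\circ,S^\circ\succeq\lambda\Lambda\sqrt n\,I_n$, $s^\circ_E=0$, and $y_j^\circ,s_j^\circ\ge\lambda\Lambda$ for $j\notin E$.

(b) Some $X'\in\mathbb S$ with $\|X'\|_2\le\Lambda\sqrt n$ satisfies the linear constraints, and its objective value is at least $\lambda\Lambda^2d$ below the optimal value.

*Proof.* Let $\gamma=\lambda/(2+2L)$ and $\theta=\gamma/20$. By Lemma 3.1, we may assume that $\{0\}$ and $\mathbb S$ are $(\gamma,c)$-transversal, and also that $\|\xi\|\le2\sqrt d$. Put $|z|_1=\sqrt n\|Z\|_*+\sum_{j\notin E}|\zeta_j|$.

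Given $z$, keep only the largest $\lfloor\theta n\rfloor$ eigenvalues of $X$ and of $S$. Among the entries of $y$ and of $s$ outside $E$, keep only the largest $\lfloor\theta d\rfloor$. This changes $(w,v)$ by $O(|z|_1/\sqrt d)$. Applying (T1) off the support of the truncated $s$ bounds $X$, and then (T2) bounds $y$. Hence

$$\|z\|\le K\big(\|Mw-v\|+|z|_1/\sqrt d\big)\qquad\text{for all } z. \tag{5.5}$$

For $\varepsilon\in(0,1)$, the strongly monotone complementarity problem $v=Mw+\varepsilon w+q_0-\xi$ has a solution. By (a) and the monotonicity of $M$,

$$\Lambda^2d-\lambda\Lambda|z|_1\ge\langle w-w^\circ,v-v^\circ\rangle\ge-\tfrac\varepsilon4\|w^\circ\|^2-\|\xi\|\|w-w^\circ\| .$$

Thus $\lambda\Lambda|z|_1\le4\Lambda^2d+2\sqrt d\|z\|$ for $\Lambda\ge1$. Insert this into (5.5), and note that $\|q_0\|\le4\Lambda\sqrt d$. For large $\Lambda$ and small $\varepsilon$, we get $\|z\|\le K\Lambda\sqrt d$. Letting $\varepsilon\to0$ along a subsequence gives a KKT point $z^*$ with this bound. The same argument with $\xi=0$ gives a KKT point $\bar z$, with the same bound, for the data $q_0$.

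Let $f$ and $f_0$ be the objectives with and without noise. Convexity gives

$$f(X)-f(X^*)\ge\langle S^*,X\rangle+\langle y^*,AX-b\rangle\qquad(X\in\mathbb S).$$

Use this at $X'$, and use the corresponding inequality for $\bar z$ at $X^*$. All terms involving $\xi$ are $O(\Lambda d)$, so for large $\Lambda$,

$$\langle S^*,X'\rangle\le f_0(X')-f_0(\bar X)+O(\Lambda d)\le-\lambda\Lambda^2d/2 .$$

On the other hand, $|\langle S^*,X'\rangle|\le\Lambda\sqrt{n\operatorname{rank}S^*}\,\|S^*\|$. Hence $\operatorname{rank}S^*\ge\eta n$ for a constant $\eta$, and complementarity finishes the proof. ∎

**Remark 5.1.** Theorem 5.1 is false without the rank condition. Take $Q=0$ and $m=|E|=N$, and identify $\mathbb R^m$ with $\mathbb S$. Let $e_0=I_n/\sqrt n$, $A_0=P_{e_0^\perp}$ and $\rho=1/2$, and let $G$ be Gaussian. Choose $C_0=0$ and $b_0=K\sqrt n\,AI_n$.

Split $A$ into blocks along $e_0$ and $e_0^\perp$, and put $x=e_0-A_{22}^{-1}A_{21}$ and $\varsigma=A_{11}-A_{12}A_{22}^{-1}A_{21}$. Then $\|A_{22}^{-1}\|\le2$, $Ax=\varsigma e_0$, and

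$$A^{-1}g=A_{22}^{-1}g_2+\varsigma^{-1}\big(g_1-A_{12}A_{22}^{-1}g_2\big)x .$$

The conditioning on $\|G\|\le1$ changes probabilities by at most $e^{-d/2}$, so we may treat the blocks as independent. Let $g$ be standard Gaussian. Given $A_{22}$, the matrices $A_{22}^{-1}g_2$ and $\sqrt d\,A_{22}^{-1}A_{21}$ are centered Gaussian with bounded covariance. With probability as close to one as we wish, their spectral norms are therefore $O(\sqrt n)$, the bracket above is $O(1)$, and $|\varsigma|$ has exact order $d^{-1/2}$. The same holds for $A^*$.

So for large $K$, with probability at least $1/2$, we have $X^*\succ0$, $S^*=0$ and $\|z^*\|=O(\sqrt d)$. Moving $X^*$ slightly along $x$ shows that (5.1) then requires $\kappa\ge c\sqrt d$.

## 6 Iteration Complexity

Following [6], we solve the dual of (1.1) after introducing a slack variable. We copy the whole vector $y$, so that the equality constraints need no factorization either:

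$$\min\Big\{\delta_{\mathcal Y}(y')+\tfrac12\|u\|^2+\delta_{\mathbb S_+}(S)-\langle b,y\rangle\ \Big|\ S-Q^{1/2}u+A^*y=C,\ \ y'-y=0\Big\}. \tag{6.1}$$

Group the variables as $\mathbf x=(y',u)$ and $\mathbf y=(S,y)$, with multiplier $\boldsymbol\lambda=(X,s)$. The constraint residual is $\mathbf r=\mathcal U\mathbf x+\mathcal V\mathbf y-(C,0)$, where

$$\mathcal U\mathbf x=(-Q^{1/2}u,\ y'),\qquad\mathcal V\mathbf y=(S+A^*y,\ -y).$$

The augmented Lagrangian $L_\sigma$ is the objective plus $\langle\boldsymbol\lambda,\mathbf r\rangle+\frac\sigma2\|\mathbf r\|^2$. Write $\omega=(\mathbf x,\mathbf y,\boldsymbol\lambda)$. The KKT point of (6.1) is $\omega^*=(y^*,Q^{1/2}X^*;\,S^*,y^*;\,X^*,s^*)$.

> **Algorithm sGS-imsPADMM [6] for problem (6.1).** Choose $\sigma>0$, $\tau\in(0,(1+\sqrt5)/2)$ and tolerances $\varepsilon_k$. Set $\omega^0=0$. For $k=0,1,\dots$, carry out the following steps, always using the latest values of the other blocks.
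>
> **Step 1.** Minimize $L_\sigma$ exactly in $y'$ and approximately in $u$.
>
> **Step 2.** Minimize $L_\sigma$ approximately in $y$, exactly in $S$, and again approximately in $y$.
>
> **Step 3.** Set $\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k+\tau\sigma\mathbf r^{k+1}$.
>
> Each approximate minimization runs CG from the latest value of its block, until the residual has norm at most $\varepsilon_k$.

The $y$-systems have the matrix $\sigma(\mathrm{Id}+AA^*)$. For $u$, we store $W$ with $u=Q^{1/2}W$, and apply CG to

$$(\mathrm{Id}+\sigma Q)W=X^k+\sigma(S^k+A^*y^k-C).$$

The residual of this system bounds the gradient in $u$, and $Q^{1/2}$ is never evaluated.

**Theorem 6.1.** Fix $\sigma$ and $\tau$. There are constants $\vartheta_0\in(0,1)$ and $K$ such that w.o.p. (H) implies the following. For every $\vartheta\in[\vartheta_0,1)$, the algorithm with $\varepsilon_k=(1-\vartheta)\vartheta^k\sqrt d$ satisfies

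$$\|\omega^k-\omega^*\|\le K\vartheta^k\sqrt d\qquad(k\ge0). \tag{6.2}$$

For fixed $\vartheta$, each iteration uses one eigenvalue decomposition and $O(1)$ evaluations of $A$, $A^*$ and $Q$. Hence, for $\epsilon\in(0,1/2)$, the accuracy $\|\omega^k-\omega^*\|\le\epsilon\sqrt d$ costs $O(\log(1/\epsilon))$ of these operations, independently of $n$ and $m$.

*Proof.* We first state the two results of [6] that we use, specialized to (6.1). Let

$$\Sigma=\operatorname{Diag}(0,\mathrm{Id}),\qquad T=\operatorname{Diag}\big(\sigma A^*(\mathrm{Id}+AA^*)^{-1}A,\ 0\big).$$

Here $T$ is the sGS operator of Step 2. The sGS operator of Step 1 is zero, because $y'$ and $u$ are not coupled. The operators $\Sigma+\mathcal U^*\mathcal U$ and $\mathcal V^*\mathcal V$ have spectra between two positive constants, and $\|T\|\le\sigma$.

By [6, Proposition 4.2], there are vectors $d_x^k,d_y^k$ of norm $O(\varepsilon_k)$ with

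$$d_x^k\in\partial_{\mathbf x}L_\sigma(\mathbf x^{k+1},\mathbf y^k;\boldsymbol\lambda^k),\qquad d_y^k\in\partial_{\mathbf y}L_\sigma(\mathbf x^{k+1},\mathbf y^{k+1};\boldsymbol\lambda^k)+T(\mathbf y^{k+1}-\mathbf y^k). \tag{6.3}$$

By [6, Proposition 5.1], there are $\alpha,\hat\alpha\in(0,1)$ and $\beta,\beta'>0$, depending only on $\tau$, such that

$$\phi_k=\tfrac1{\tau\sigma}\|\boldsymbol\lambda^k-\boldsymbol\lambda^*\|^2+\|\mathbf x^k-\mathbf x^*\|_\Sigma^2+\|\mathbf y^k-\mathbf y^*\|_{T+\sigma\mathcal V^*\mathcal V}^2+\hat\alpha\sigma\|\mathbf r^k\|^2+\alpha\|\mathbf y^k-\mathbf y^{k-1}\|_T^2$$

satisfies, for $k\ge1$,

$$
\begin{aligned}
\phi_k-\phi_{k+1}\ge{}&\tfrac12\|\mathbf x^{k+1}-\mathbf x^k\|^2_{\Sigma+(1-\alpha)\sigma\mathcal U^*\mathcal U}+\|\mathbf y^{k+1}-\mathbf y^k\|^2_{T+\beta'\sigma\mathcal V^*\mathcal V}+\beta\sigma\|\mathbf r^{k+1}\|^2\\
&-2\|d_y^k-d_y^{k-1}\|\|\mathbf y^{k+1}-\mathbf y^k\|-2\|d_x^k\|\|\mathbf x^{k+1}-\mathbf x^*\|-2\|d_y^k\|\|\mathbf y^{k+1}-\mathbf y^*\|.
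\end{aligned}
$$

Put $\delta_k=\|\omega^{k+1}-\omega^k\|$. The second component of $\mathbf r$ is $y'-y$, so $\phi_k\ge c\|\omega^k-\omega^*\|^2$. Young's inequality then gives

$$\phi_{k+1}+c\,\delta_k^2\le\phi_k+K\varepsilon_{k-1}\sqrt{\phi_{k+1}}+K\varepsilon_{k-1}^2 . \tag{6.4}$$

In particular, $\sqrt{\phi_{k+1}}\le\sqrt{\phi_k}+K\varepsilon_{k-1}$. We have $\|(C,b)\|=\|v^*-Mw^*\|\le4R\sqrt d$, so $\phi_1=O(d)$. Since $\sum_k\varepsilon_k=\sqrt d$, all iterates have norm $O(\sqrt d)$, uniformly in $\vartheta$.

The $S$- and $y'$-components of (6.3) provide $\tilde X$ and $\tilde s$, within $O(\delta_k+\varepsilon_k)$ of $X^{k+1}$ and $s^{k+1}$, such that

$$w=(\tilde X,y'^{\,k+1})\in\mathcal K,\qquad v=(S^{k+1},\tilde s)\in\mathcal K^*,\qquad\langle w,v\rangle=0 .$$

The other components of (6.3), together with Step 3, show that

$$u^{k+1}-Q^{1/2}X^{k+1},\qquad AX^{k+1}-b-s^{k+1},\qquad\mathbf r^{k+1}$$

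are all $O(\delta_k+\varepsilon_k)$. Thus $z=w-v$ satisfies $\|z\|=O(\sqrt d)$ and $\|F(z)-\xi\|=O(\delta_k+\varepsilon_k)$. Theorem 5.1 gives $\|\omega^{k+1}-\omega^*\|=O(\delta_k+\varepsilon_k)$, and hence $\phi_{k+1}=O(\delta_k^2+\varepsilon_k^2)$.

Substituting into (6.4), we obtain

$$(1+c)\phi_{k+1}\le\phi_k+K\varepsilon_{k-1}^2,$$

with $c$ and $K$ independent of $\vartheta$. Choose $\vartheta_0\in(1/2,1)$ with $(1+c)\vartheta_0^2>1$. Then (6.2) follows by induction.

It remains to count the CG steps. Both system matrices have bounded condition numbers. The initial residual of a solve is at most the final residual of the preceding solve for that block, plus the change in the right-hand side. By (6.2), it is $O(\vartheta^k\sqrt d)=O(\varepsilon_k/(1-\vartheta))$. So a bounded number of steps suffices. ∎

**Remark 6.1.** (a) Let $T_0$ be the cost of applying $A_0$, $A_0^*$ and $Q$, and count an eigenvalue decomposition as $O(n^3)$ operations. With the perturbation of Proposition 3.1(b), the total work is

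$$O\big((n^3+T_0)\log(1/\epsilon)\big),$$

with $O(n^2)$ additional storage. For comparison, a single classical dense Cholesky factorization of an $m\times m$ matrix costs order $n^6$ under (1.2).

(b) As in any smoothed analysis, the theorem concerns the perturbed instance. It makes no claim about the convergence rate on the original one.

(c) The constants are independent of the dimension, but the proof does not make them polynomial in $R$, $1/\rho$ and $1/\eta$. They are far too large to predict iteration counts in practice.

## 7 Conclusions

We have shown that high dimension alone does not slow the inexact sGS based ADMM on smoothed convex quadratic SDPs with many constraints. For an arbitrary underlying instance, a solution of bounded relative size and of rank at most $(1-\eta)n$ is computed with a bounded number of eigenvalue decompositions and operator evaluations per digit. The proof combines two effects. The curvature of the semidefinite cone separates the two Pataki bounds, and the inequality constraints keep the solution away from both.

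Two questions remain open here. One is the true dependence of the constants on the size of the perturbation. The other is whether, for structured constraint maps such as entrywise bounds, noise in the cost and right-hand side alone gives a dimension-free rate.
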